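# When Dual Decomposition Identifies the Integral Part of the LP Relaxation in Finitely Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in a Markov random field (MRF) is often approached through a linear programming (LP) relaxation, solved by dual decomposition (DD). For binary pairwise models with a unique LP optimum, Bauer et al. stated that, at any exact dual optimum, the subproblem minimisers agree precisely on the integral variables of the LP. We give a counterexample, and prove versions of this identity for the assignments that subgradient DD actually returns, with any finite label sets and real potentials of any order. With standard vanishing steps and occasional vanishing perturbations, the eventually unanimous variables are exactly those that have the same integral value in all LP optima. For the unmodified method with a sufficiently small constant step, they form the integral part of an LP optimum. With steps of order $t^{-\beta}$, $0<\beta\le1$, the unmodified method contradicts the common integral part in only $O(\log T)$ of its first $T$ iterations, and step-decay schedules attain this order. For forest decompositions of binary pairwise models with integer potentials, an explicit schedule makes all but polynomially many iterations of the infinite run partially optimal.

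## 1 Introduction

Markov random fields describe many interacting discrete variables through an energy that is a sum of local terms. Finding an assignment of minimum energy, known as MAP inference, is NP-hard in general, so one usually solves an LP relaxation instead. For binary pairwise models even a fractional optimum is informative, because its integral part extends to a MAP assignment [7]. Dual decomposition [12] solves the same relaxation by repeatedly minimising tractable subproblems and adjusting multipliers where they disagree.

Each iteration of DD returns integral assignments, and it is natural to ask whether they reveal the integral part $\mathcal I$ of the LP solution. Bauer, Nakajima, Görnitz and Müller [2] considered the set $\mathcal A$ of variables on which all minimisers of all subproblems agree. Their Theorems 2 and 3 state that $\mathcal A=\mathcal I$ at every dual optimum, provided the model is binary and pairwise and the LP optimum is unique. They left higher order models open.

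Besides these restrictions, there are two difficulties. The subgradient method generally never reaches an exact dual optimum. Moreover, the identity can fail at a dual optimum, including the one to which the method converges (Section 5). We therefore study the sequence of assignments produced during a run. Our main results are:

- For every MRF, with standard vanishing steps and an occasional small bonus for a single label, $\mathcal A=\mathcal I$ holds both at the limit and along the run after finitely many iterations. No uniqueness is needed, with $\mathcal I$ taken as the integral part common to all LP optima (Theorem 1).
- For every MRF and such steps $\alpha_t$, the unmodified method leaves the support of the LP optima only $O(1+\log(\alpha_0/\alpha_T))$ times up to iteration $T$ (Theorem 2). With a sufficiently small constant step it does so finitely often, and it recovers an exact LP optimum (Theorem 3).
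- For binary pairwise MRFs with a unique LP optimum and standard vanishing steps, the decomposition matters. With two forests the logarithmic bound can be attained (Theorem 4). With single edges, the unmodified method identifies $\mathcal I$ after finitely many iterations (Theorem 5).
- For forest decompositions of binary pairwise MRFs with integer potentials, an explicit schedule bounds the total number of exceptional iterations by a polynomial in the input length (Theorem 6).

All results allow arbitrary tie-breaking and use only one minimiser per subproblem and iteration.

## 2 Notation and Background

### 2.1 MAP Inference and its LP Relaxation

Each variable $i\in\mathcal V=\{1,\dots,n\}$ has a finite label set $S_i$. A *decomposition* writes the energy as $\sum_{j=1}^m f_j$, where $f_j$ is a real-valued function of the variables in a non-empty set $\mathcal V_j$, and these sets cover $\mathcal V$. Put $N=\sum_j|\mathcal V_j|$ and $J_i=\{j: i\in\mathcal V_j\}$.

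Let $\mathcal X$ be the set of tuples $x=(x^1,\dots,x^m)$, where $x^j$ is a labelling of $\mathcal V_j$. We call $x_i^j$ a *copy* of variable $i$. The cost and the disagreement of $x$ are

$$f(x)=\sum_j f_j(x^j),\qquad s(x)_i^j(a)=[x_i^j=a]-\frac1{|J_i|}\sum_{k\in J_i}[x_i^k=a].$$

A distribution $\lambda$ on $\mathcal X$ is *consistent* if $\mathbb E_\lambda s=0$, that is, if all copies of each variable have the same marginal. The LP relaxation is

$$\text{minimise }\ \mathbb E_\lambda f\quad\text{over consistent }\lambda. \tag{1}$$

The *integral part* of a consistent $\lambda$ consists of the variables whose marginal is a point mass.

Let $\mathcal X^*$ be the union of the supports of all optimal distributions. The set $S_i^*=\{x_i^j:x\in\mathcal X^*\}$ does not depend on $j\in J_i$. Define

$$\mathcal I=\{i:|S_i^*|=1\}.$$

For $i\in\mathcal I$, the element of $S_i^*$ is its *LP label*. The relaxation is *non-degenerate* if all optima have the same node marginals. This is implied by the uniqueness assumption of [2], and $\mathcal I$ is then the integral part of every optimum.

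In a *forest decomposition* of a pairwise MRF, each $f_j$ is a sum of unary and pairwise terms on a forest, and each pairwise potential is shared among the forests in non-negative multiples. Then (1) has the same value and the same optimal node marginals as the usual local polytope relaxation. For binary labels, persistency [7] says that the labels on the integral part of any optimum extend to a MAP assignment, and that every MAP assignment takes the LP labels on $\mathcal I$.

### 2.2 Dual Decomposition via Subgradients

The multipliers lie in $\mathcal U=\{u:\sum_{j\in J_i}u_i^j(a)=0\text{ for all }i,a\}$. The vector $s(x)$ is the orthogonal projection onto $\mathcal U$ of the indicator vector of $x$, so $\|s(x)\|^2\le N$. The Lagrangian and the dual function are

$$\mathcal L(x,u)=f(x)+\langle s(x),u\rangle=\sum_j\Big(f_j(x^j)+\sum_{i\in\mathcal V_j}u_i^j(x_i^j)\Big),\qquad g(u)=\min_x\mathcal L(x,u).$$

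The maximum $g^*$ of $g$ equals the value of (1). Let $\mathcal U^*$ be the set of maximisers. By complementary slackness, $\mathcal L(x,u)=g^*$ for all $x\in\mathcal X^*$ and $u\in\mathcal U^*$. Hence every consistent distribution on $\mathcal X^*$ is optimal.

A *plain run* starts from any $u_0\in\mathcal U$ and iterates

$$x_t\in\arg\min_x\mathcal L(x,u_t),\qquad u_{t+1}=u_t+\alpha_t s(x_t). \tag{2}$$

The steps are *regular* if they are positive and non-increasing, $\sum_t\alpha_t=\infty$, and for each fixed $k$ we have $\alpha_t\le3\alpha_{t+k}$ for all large $t$. Examples are constant steps and $\alpha_t=\alpha_0(t+1)^{-\beta}$ with $0<\beta\le1$. The "standard vanishing steps" of the introduction are the regular steps that tend to zero.

Iteration $t$ is a *mistake* if $x_t\notin\mathcal X^*$. In every other iteration, all subproblems return the LP labels on $\mathcal I$.

The *unambiguous part* of a non-empty set $Y\subseteq\mathcal X$ is the set of variables $i$ for which $x_i^j$ is the same for all $x\in Y$ and $j\in J_i$. We use three instances of this notion:

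- $\mathcal A(u)$, where $Y$ is the set of minimisers of $\mathcal L(\cdot,u)$. This is the set studied in [2].
- $\mathcal A(W)$, where $Y=\{x_t:t\in W\}$ for a window $W$ of consecutive iterations.
- $\mathcal A_\infty$, where $Y$ is the set of tuples returned infinitely often.

Finally, let

$$\mathcal U_\varepsilon=\{u\in\mathcal U:\mathcal L(x,u)\ge g^*+\varepsilon[x\notin\mathcal X^*]\text{ for all }x\},$$

so that $\mathcal U_0=\mathcal U^*$. We use two classical facts.

First, strict complementarity [5] gives $\gamma>0$ and a point $u^\circ\in\mathcal U_\gamma$. Thus $\mathcal X^*$ is the product of the sets $\mathcal X_j^*$ of minimisers of the subproblems at $u^\circ$.

Second, by Hoffman's theorem [8], the distance to the solution set of a feasible linear system is at most a constant times the largest violation, and the constant depends only on the matrix. Hence there are $H,K\ge1$ with

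$$\operatorname{dist}(u,\mathcal U_\varepsilon)\le H\,(g^*-g(u))+K\varepsilon\qquad(u\in\mathcal U,\ 0\le\varepsilon\le\gamma). \tag{3}$$

They can be chosen to depend only on the sets $\mathcal V_j$ and $S_i$, and not on the potentials. For any constants satisfying (3), put

$$R=\lceil43NH^2\rceil,\qquad Q=61N^{3/2}H,\qquad C=5K^2Q.$$

We write $d_t=\operatorname{dist}(u_t,\mathcal U^*)$.

## 3 Connections between the LP Relaxation and the Iterates of DD

Subsection 3.1 treats arbitrary models, and Subsection 3.2 refines the picture for binary pairwise ones. Theorem 4 is proved in Section 5. The other proofs are in the supplementary material.

### 3.1 Case 1: Arbitrary Labels and Potentials

We begin with a small modification of (2). Choose times $t_1<t_2<\cdots$ and numbers $\rho_k>0$ with

$$t_{k+1}-t_k\to\infty,\qquad\sum_k\alpha_{t_k}=\infty,\qquad\rho_k\to0,\qquad\rho_k/\alpha_{t_k}\to\infty. \tag{4}$$

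A *probed run* goes through the pairs $(i,a)$, $a\in S_i$, in a fixed cyclic order. At time $t_k$ it takes the next pair and, for this iteration only, lowers the cost of $x_i^j=a$ by $\rho_k$ in every subproblem $j\in J_i$. The resulting minimiser is used in the ordinary update of $u_t$.

No knowledge of the instance is required. For example, $\alpha_t=(t+1)^{-1/2}$, $t_k=k^2$ and $\rho_k=k^{-1/2}$ satisfy (4).

**Theorem 1.** *Consider any decomposition of any MRF, and a probed run with regular steps $\alpha_t\to0$.*

*(i) The multipliers converge to some $\bar u\in\mathcal U^*$. For every $i$ and $j\in J_i$, the labels given to $i$ by the minimisers of subproblem $j$ at $\bar u$ are exactly those in $S_i^*$.*

*(ii) After finitely many iterations, every copy of $i$ takes only labels in $S_i^*$, and it takes all of them during each full cycle of probes.*

*In particular, $\mathcal A(\bar u)=\mathcal A_\infty=\mathcal I$.*

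This gives the identity of [2], at a dual optimum that the method itself finds, with no assumption on the labels, the order or uniqueness. Part (ii) also removes the need to reach that optimum or to enumerate minimisers.

We next ask what happens without probes. The usual subgradient estimate, applied at $u^\circ$, gives

$$2\gamma\sum_{\text{mistakes }t\le T}\alpha_t\le\|u_0-u^\circ\|^2+N\sum_{t\le T}\alpha_t^2.$$

This allows a positive fraction of mistakes for a constant step, and order $\sqrt T\log T$ mistakes for steps $t^{-1/2}$. The true numbers are much smaller.

**Theorem 2.** *Consider any decomposition of any MRF, and a plain run with regular steps satisfying $\alpha_t\le\gamma/Q$ and $\alpha_t\le3\alpha_{t+R}$ for all $t$. There is an index $t_0$ with $\sum_{t<t_0}\alpha_t\le2Hd_0$ such that, for every $T\ge t_0$, at most*

$$C\left(1+\log_2\frac{\alpha_{t_0}}{\alpha_T}\right)$$

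*of the iterations $t_0,\dots,T$ are mistakes.*

Any regular vanishing steps meet the hypotheses after a finite prefix. In particular, steps $\alpha_0(t+1)^{-\beta}$ with $0<\beta\le 1$ give $O(\log T)$ mistakes, and the coefficient of $\log T$ is independent of the potentials. For a constant step the logarithm disappears, which has further consequences.

**Theorem 3.** *Consider any decomposition of any MRF, and a plain run with a constant step $0<\alpha\le\gamma/Q$.*

*(i) The whole run has at most $2Hd_0/\alpha+C$ mistakes.*

*(ii) The multipliers take finitely many values. Whenever $u_t=u_{t'}$ with $t<t'$, the empirical distribution of $x_t,\dots,x_{t'-1}$ is an exact optimum of (1).*

*(iii) The tuples returned infinitely often form the support of an optimum of (1). Hence $\mathcal A_\infty$ is the integral part of that optimum. It contains $\mathcal I$, and equals $\mathcal I$ if the relaxation is non-degenerate.*

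Thus the primal information becomes exact, although the multipliers need not converge.

### 3.2 Case 2: Binary Pairwise MRFs

Here agreement with the LP on $\mathcal I$ implies partial optimality. The next result shows that the logarithm in Theorem 2 and the probes in Theorem 1 cannot simply be dropped, even in the setting of [2].

**Theorem 4.** *There is a binary pairwise MRF with 13 variables, a decomposition into two forests, and a unique optimum over the local polytope, for which $\mathcal I=\{z\}$ and the following hold.*

*(i) The point $u=0$ is dual optimal and $\mathcal A(0)=\emptyset$.*

*(ii) Divide the iterations into finite stages $r=1,2,\dots$ of length at least three, with step $3^{-r}$ in stage $r$. For a suitable $u_0$, the plain run meets no ties and converges to $0$. Every stage $r\ge2$ has exactly one iteration in which a copy of $z$ contradicts its LP label.*

Stage lengths $\lceil3^{r/\beta}\rceil$ with $0<\beta\le1$ give regular steps of order $t^{-\beta}$ and $\Theta(\log T)$ such iterations. This behaviour is impossible when the subproblems are single edges.

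**Theorem 5.** *Suppose that all variables are binary, $|\mathcal V_j|\le2$ for all $j$, and the relaxation is non-degenerate. In every plain run with regular steps $\alpha_t\to0$, all copies of the variables in $\mathcal I$ eventually keep their LP labels, and $\mathcal A_\infty=\mathcal I$.*

The constants in (3) can be very large for general models. For forest decompositions of binary pairwise MRFs we show that $H=2\sqrt N$ and $K=2N^{3/2}$ suffice, with a suitable $\gamma$. For integer potentials this yields an explicit guarantee.

**Theorem 6.** *Consider a forest decomposition of a binary pairwise MRF in which all unary and pairwise terms of all $f_j$ are integer-valued. Let $\Delta\ge1$ be an upper bound on $\sum_j(\max f_j-\min f_j)$. Start a plain run at $u_0=0$ with*

$$\alpha_t=\max\left\{\Delta\,3^{-\lfloor t/(172N^2)\rfloor},\ \frac1{244N^3}\right\}.$$

*(i) The whole run has $O(N^5+N^2\log\Delta)$ mistakes.*

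*(ii) Cut the run into consecutive windows of length $241N^2$. For all but $O(N^5+\log\Delta)$ windows $W$, we have $\mathcal I\subseteq\mathcal A(W)$, and the labels on $\mathcal A(W)$ extend to a MAP assignment. If the relaxation is non-degenerate, these windows satisfy $\mathcal A(W)=\mathcal I$.*

*The implied constants are absolute.*

## 4 Related Work

The question and the sets $\mathcal A(u)$ and $\mathcal I$ come from Bauer et al. [2]. Theorem 4(i) contradicts Theorems 2 and 3 of the arXiv version of that paper. Their proof assumes that every minimiser of a tree has a matching minimiser in each overlapping tree, whereas weak tree agreement only provides a consistent subfamily. Their Theorem 1, on the existence of agreeing minimisers, is unaffected. So are the results of Kolmogorov and Wainwright [11], who work with such a subfamily in binary pairwise models. They prove that its unanimous labels are partially optimal and construct a half-integral LP optimum from it. These results concern exact dual optima.

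For general models, $\mathcal A(u^\circ)=\mathcal I$ is immediate from strict complementarity [5], which has also been used for persistency by Shekhovtsov [18]. Interior point methods approach strictly complementary solutions [6]. Theorem 1 obtains strict complementarity for node labels from subproblem minimisation and subgradient updates alone. Lu and Yang [15] prove finite identification for the primal-dual hybrid gradient method. There the identified sets are those of the limit point, which need not be strictly complementary.

For dual subgradient methods with suitable vanishing steps, averages of the subproblem solutions approach the primal optimal set [1, 14]. Averaged subgradients can also identify constraints active at the limit [13]. For constant steps, the bounds in [16, 20] retain an error term proportional to the step. Finite termination is classical when the dual optimal set has an interior [19], as it does for a unique integral LP optimum. We are not aware of earlier counterparts of the logarithmic law, of the separation between edges and forests, or of the polynomial count in Theorem 6.

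Several proof ideas are borrowed. The distance estimate in Lemma 1 follows the standard analysis of sharp objectives [4, 20]. Lemma 2 adapts Novikoff's perceptron argument [17], using a subspace splitting like the one for non-separable data in [9]. Theorem 3(ii) is related to the perceptron cycling theorem [3]. The threshold rounding in Lemma 4 is familiar from roof duality and bisubmodular functions [7, 10].

## 5 Validation on an Explicit Model

We prove Theorem 4 by computing a run exactly. The variables are $z$ and $a_k,b_k,c_k$ for $k=1,\dots,4$, with labels in $\{0,1\}$. Let

$$f_1=\sum_k\big(z(1-a_k)+[a_k\ne b_k]\big),\qquad f_2=z+\sum_k\big([a_k\ne c_k]+[c_k=b_k]\big).$$

Both functions live on forests. Together they describe four frustrated triangles attached to $z$.

**The LP solution.** A feasible point of cost zero must have $z=0$. On the three edges of each triangle it must have $a_k=b_k$, $a_k=c_k$ and $c_k\ne b_k$ almost surely. This forces all other node marginals to be $1/2$ and determines the edge marginals. The resulting point is feasible and has cost zero. It is therefore the unique optimum, and $\mathcal I=\{z\}$.

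Since $g(0)=0$, the point $u=0$ is dual optimal. Both constant labellings minimise $f_1$, and each $c_k$ takes both labels among the minimisers of $f_2$. This proves (i).

**The update.** For each shared variable put $h_i=u_i^1(1)-u_i^1(0)$. The subproblems minimise $f_1+\sum_ih_ix_i$ and $f_2-\sum_ih_ix_i$, and an iteration adds $\alpha_t(x_i^1-x_i^2)$ to $h_i$. Write

$$p_k=h_{a_k}+h_{b_k},\qquad q_k=h_{a_k}-h_{b_k},\qquad v=-h_z.$$

While $\sum_i|h_i|<1$, all minimisers have $f_1=f_2=0$. The second subproblem then returns $z=0$ and $a_k\neq b_k$, and $q_k$ changes by $-\alpha_t\operatorname{sign}q_k$. Apart from ties, the first subproblem has two possibilities:

- If $v<\sum_k\max(p_k,0)$, it returns $z=0$ and $a_k=b_k=[p_k<0]$. Then $p_k$ changes by $-\alpha_t\operatorname{sign}p_k$, and $v$ is unchanged.
- If $v>\sum_k\max(p_k,0)$, it returns all ones. Then every $p_k$ increases by $\alpha_t$, and $v$ decreases by $\alpha_t$.

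**The run.** Measure these quantities in units of $\alpha_t/2$. Start with $p_1=p_2=1$, $p_3=p_4=-1$ and $q_k=v=1$. The equalities $p_1=p_2$ and $p_3=p_4$ persist. While the step is unchanged, $(p_1,p_3,v)$ alternates between $(1,-1,1)$ and $(-1,1,1)$, and $z=0$ is returned.

A new stage multiplies the rescaled state by three. Up to exchanging $p_1$ and $p_3$, its first three iterations are:

| $(p_1,p_3,v)$ | $\sum_k\max(p_k,0)$ | $z$ in subproblem 1 | next state |
|---|---|---|---|
| $(3,-3,3)$ | 6 | 0 | $(1,-1,3)$ |
| $(1,-1,3)$ | 2 | 1 | $(3,1,1)$ |
| $(3,1,1)$ | 8 | 0 | $(1,-1,1)$ |

The alternation then resumes. Each $q_k$ equals $\pm3$ at the start of a new stage and $\pm1$ otherwise, so no tie occurs.

In the original units, all of $|p_k|,|q_k|,|v|$ are at most $1/6$ and tend to zero. Hence

$$\sum_i|h_i|=|v|+\sum_k\max(|p_k|,|q_k|)\le5/6$$

throughout, as required. Choose $u_0$ with $u_i^1(0)=-u_i^1(1)$. The update preserves this relation, so $u_t\to0$. This proves (ii). $\square$

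## 6 Conclusion

Agreement between DD and the integral part of the LP relaxation is not guaranteed at an arbitrary dual optimum, but it can be guaranteed along the run. We have proved:

- for arbitrary MRFs, finite identification of $\mathcal I$ with probes and regular vanishing steps, and of the integral part of an LP optimum with a sufficiently small constant step;
- for the unmodified method with regular vanishing steps, a logarithmic bound on the mistakes, attained by step-decay schedules;
- for binary pairwise MRFs, finite identification with such steps in non-degenerate edge decompositions, and a polynomial mistake bound for integer forest decompositions under an explicit schedule.

Outside the binary pairwise case, these are statements about the relaxation, whose integral part need not agree with a MAP assignment. Theorem 6 is a guarantee for DD and is not meant to compete with max-flow in running time. Our bounds count the mistakes but do not bound the time of the last one. Whether that time is polynomial in the setting of Theorem 6 remains open.

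## References

[1] K. M. Anstreicher and L. A. Wolsey. Two "well-known" properties of subgradient optimization. *Math. Program.*, 120:213–220, 2009.

[2] A. Bauer, S. Nakajima, N. Görnitz, and K.-R. Müller. Partial optimality of dual decomposition for MAP inference in pairwise MRFs. arXiv:1708.03314, 2017.

[3] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26, 1970.

[4] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 13, 1977.

[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[6] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Program.*, 60, 1993.

[7] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Math. Program.*, 28:121–155, 1984.

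[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[9] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[10] V. Kolmogorov. Generalized roof duality and bisubmodular functions. arXiv:1005.2305, 2010.

[11] V. Kolmogorov and M. J. Wainwright. On the optimality of tree-reweighted max-product message-passing. In *UAI*, 2005.

[12] N. Komodakis, N. Paragios, and G. Tziritas. MRF energy minimization and beyond via dual decomposition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 33:531–552, 2011.

[13] T. Larsson, M. Patriksson, and A.-B. Strömberg. Ergodic results in subgradient optimization. In *Nonlinear Optimization and Applications*. Plenum, 1996.

[14] T. Larsson, M. Patriksson, and A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.*, 86:283–312, 1999.

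[15] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.

[16] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19:1757–1780, 2009.

[17] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[18] A. Shekhovtsov. Maximum persistency in energy minimization. In *CVPR*, 2014.

[19] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[20] S. Supittayapornpong, L. Huang, and M. J. Neely. Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617, 2016.

---

# Supplementary Material

We first prove three lemmas that are shared by the proofs. An iteration is *exact* if $x_t$ minimises $\mathcal L(\cdot,u_t)$. Otherwise $x_t$ may be any element of $\mathcal X$. The multiplier update is always that of (2).

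**Lemma 1.** *Let the steps be regular, with $\alpha_t\le3\alpha_{t+R}$ for all $t$. Suppose that any $R$ consecutive iterations include at most one that is not exact. Then there is a first index $t_0$ with $d_{t_0}\le9NH\alpha_{t_0}$, and*

$$d_t\le30NH\alpha_t\qquad(t\ge t_0). \tag{5}$$

*If all iterations are exact, then $\sum_{t<t_0}\alpha_t\le2Hd_0$.*

*Proof.* Every iteration satisfies $d_{t+1}\le d_t+\sqrt N\alpha_t\le d_t+NH\alpha_t$. For an exact iteration, let $u^*\in\mathcal U^*$ be nearest to $u_t$. By (3),

$$\langle s(x_t),u^*-u_t\rangle=\mathcal L(x_t,u^*)-g(u_t)\ge g^*-g(u_t)\ge d_t/H.$$

Thus $d_{t+1}^2\le d_t^2-2\alpha_td_t/H+N\alpha_t^2$. If $d_t\ge NH\alpha_t$, this is at most $(d_t-\alpha_t/(2H))^2$. Otherwise $d_{t+1}\le2NH\alpha_t$. So every exact iteration satisfies

$$d_{t+1}\le\max\{d_t-\alpha_t/(2H),\ 2NH\alpha_t\}. \tag{6}$$

Consider the $R$ iterations starting at $t$. Their steps lie in $[\alpha_t/3,\alpha_t]$, and at least $R-1\ge42NH^2$ of them are exact. Iterating (6), and adding $NH\alpha_t$ for the possible exception, gives

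$$d_\tau\le\max\{d_t,\,2NH\alpha_t\}+NH\alpha_t\qquad(t\le\tau\le t+R),$$

$$d_{t+R}\le\max\{d_t-6NH\alpha_t,\ 3NH\alpha_t\}.$$

If $d_{kR}>9NH\alpha_{kR}$ for all $k$, then $d_{(k+1)R}\le d_{kR}-6NH\alpha_{kR}$ for all $k$. This is impossible because $\sum_k\alpha_{kR}=\infty$. Hence $t_0$ exists.

If $d_t\le9NH\alpha_t$, the two bounds give $d_{t+R}\le9NH\alpha_{t+R}$, and $d_\tau\le10NH\alpha_t\le30NH\alpha_\tau$ in between. Induction proves (5). The last claim follows by summing (6) over $t<t_0$, where the first term of the maximum is the larger one. $\square$

Let $P$ be the orthogonal projection of $\mathcal U$ onto the orthogonal complement of $\operatorname{span}\{s(x):x\in\mathcal X^*\}$. Then **$Pu_t$ changes only at mistakes**. By complementary slackness, $P$ fixes the difference of any two dual optima. Therefore

$$\|(1-P)(u_t-u')\|\le d_t\qquad\text{for every }u'\in\mathcal U^*. \tag{7}$$

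**Lemma 2.** *Let the steps be non-increasing, assume (5), and let $t\ge t_0$.*

*(a) If the iterations $t,\dots,t'-1$ include no mistake, then $\|u_{t'}-u_t\|\le60NH\alpha_t$.*

*(b) Suppose that $t$ is a mistake, $\mathcal L(x_t,u_t)\le g^*+\delta$ with $\delta\ge0$, and $u'\in\mathcal U_\varepsilon$ with $\varepsilon\ge2\delta+Q\alpha_t$. Then*

$$\|P(u_{t+1}-u')\|^2\le\|P(u_t-u')\|^2-\varepsilon\alpha_t.$$

*(c) If the run is plain and $\alpha_t\le\gamma/Q$, then at most $C$ mistakes $\tau\ge t$ have $\alpha_\tau>\alpha_t/2$.*

*Proof.* In (a) we have $Pu_{t'}=Pu_t$, so (7) gives $\|u_{t'}-u_t\|\le d_t+d_{t'}$. Now apply (5).

In (b) we have $\langle s(x_t),u'-u_t\rangle=\mathcal L(x_t,u')-\mathcal L(x_t,u_t)\ge\varepsilon-\delta$. By (7),

$$\langle Ps(x_t),u'-u_t\rangle\ge\varepsilon-\delta-\sqrt N d_t.$$

Expanding the square shows that it decreases by at least $\alpha_t(2\varepsilon-2\delta-2\sqrt Nd_t-N\alpha_t)$. By (5), $2\sqrt Nd_t+N\alpha_t\le Q\alpha_t$, which proves (b).

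For (c), put $\varepsilon=Q\alpha_t\le\gamma$. Applying (3) at the dual optimum nearest to $u_t$ gives $u'\in\mathcal U_\varepsilon$ with

$$\|u_t-u'\|\le d_t+K\varepsilon\le\tfrac32KQ\alpha_t.$$

For $\tau\ge t$, the quantity $\|P(u_\tau-u')\|^2$ never increases, by (b) with $\delta=0$. Each mistake with $\alpha_\tau>\alpha_t/2$ lowers it by at least $Q\alpha_t^2/2$. There are therefore at most $\frac92K^2Q\le C$ such mistakes. $\square$

**Lemma 3.** *Consider a plain or probed run with regular steps $\alpha_t\to0$. The sum of $\alpha_t$ over all mistakes is finite, and $u_t$ converges to some $\bar u\in\mathcal U^*$. For all large $t$, the tuple $x_t$ minimises $\mathcal L(\cdot,\bar u)$, and*

$$\|u_t-\bar u\|=d_t\le30NH\alpha_t.$$

*Proof.* Lemma 1 applies after a finite prefix, because the gaps between probes tend to infinity. So (5) holds eventually. Moreover, $\mathcal L(x_t,u_t)\le g^*+\delta_t$, where $\delta_t=m\rho_k$ at the $k$-th probe and $\delta_t=0$ otherwise.

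For large $t$, Lemma 2(b) applies with $u'=u^\circ$ and $\varepsilon=\gamma$. Hence the steps at mistakes have a finite sum, and $Pu_t$ converges. By (7), $(1-P)u_t\to(1-P)u^\circ$. Thus $u_t\to\bar u$, and $\bar u\in\mathcal U^*$ since $d_t\to0$.

Now $\mathcal L(x_t,\bar u)\le g^*+o(1)$. As $\mathcal X$ is finite, $\mathcal L(x_t,\bar u)=g^*$ for all large $t$. For such $t$ and any $u^*\in\mathcal U^*$,

$$\langle\bar u-u_t,\ u^*-\bar u\rangle=\sum_{\tau\ge t}\alpha_\tau\big(\mathcal L(x_\tau,u^*)-g^*\big)\ge0.$$

So $\bar u$ is the point of $\mathcal U^*$ nearest to $u_t$. $\square$

## A Proof of Theorem 1

Take $\bar u$ from Lemma 3. Let $\bar S_i^j$ be the set of labels given to $i$ by the minimisers of subproblem $j$ at $\bar u$. Complementary slackness gives $S_i^*\subseteq\bar S_i^j$.

Let $a\in\bar S_i^j$, and consider a late probe of $(i,a)$ at time $t_k$. By Lemma 3, the cost of every labelling of subproblem $j$ at $u_{t_k}$ differs from its cost at $\bar u$ by $O(\alpha_{t_k})=o(\rho_k)$. With the bonus, a minimiser at $\bar u$ that uses $a$ is therefore strictly cheaper than every labelling that does not use $a$. So every sufficiently late probe of $(i,a)$ returns $x_i^j=a$.

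If $a\notin S_i^*$, all these probes are mistakes. The pairs are visited cyclically and the steps are non-increasing, so by (4) the steps at these probes have an infinite sum. This contradicts Lemma 3. Hence $\bar S_i^j=S_i^*$, which is (i).

All late tuples $x_t$ are minimisers at $\bar u$, so they use only labels in the sets $S_i^*$. Each such label is returned by every copy at each of its late probes. This is (ii). $\square$

## B Proof of Theorem 2

Take $t_0$ from Lemma 1. Split $t_0,\dots,T$ into consecutive groups, starting a new group as soon as the step is at most half the first step of the current group. There are at most $1+\log_2(\alpha_{t_0}/\alpha_T)$ groups. By Lemma 2(c), each has at most $C$ mistakes. $\square$

## C Proof of Theorem 3

Part (i) follows from Theorem 2, because $t_0\le2Hd_0/\alpha$.

By (i), $Pu_t$ is eventually constant. By (5) and (7), $(1-P)u_t$ is bounded. All coordinates of $u_t-u_0$ are integer multiples of $\alpha/m!$, so $u_t$ takes finitely many values.

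Suppose that $u_t=u_{t'}$ with $t<t'$. Repeating $x_t,\dots,x_{t'-1}$ forever is a valid plain run from $u_t$. By (i) that run has finitely many mistakes, so all the repeated tuples lie in $\mathcal X^*$. Also $\sum_{\tau=t}^{t'-1}s(x_\tau)=0$. Their empirical distribution is thus consistent and supported on $\mathcal X^*$, and hence optimal. This proves (ii).

For (iii), let $Y$ be the set of tuples returned infinitely often, and choose a multiplier vector visited infinitely often. Let $t$ be a visit from which on only tuples in $Y$ occur. Let $t'$ be a later visit such that every element of $Y$ occurs among $x_t,\dots,x_{t'-1}$. Part (ii) gives an optimum whose support is exactly $Y$. $\square$

## D Proof of Theorem 5

Take $\bar u$ from Lemma 3.

**Step 1: late windows that show all LP-supported labels.** Consider the distributions on $\mathcal X^*$ under which some copy of a variable outside $\mathcal I$ is constant. They form a compact set. None of them is consistent, since it would then be optimal and contradict non-degeneracy. So they all satisfy $\|\mathbb E s\|\ge\kappa$ for some $\kappa>0$.

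Fix an integer $M>180NH/\kappa$. There are arbitrarily late windows of length $M$ without mistakes, since otherwise the steps at mistakes would have an infinite sum. Consider a sufficiently late one, starting at $t$, and weight its tuples by their steps. By regularity and Lemma 2(a), the resulting distribution satisfies

$$\|\mathbb E s\|\le\frac{60NH\alpha_t}{M\alpha_t/3}<\kappa.$$

Hence every copy of every variable outside $\mathcal I$ takes both labels in the window. In particular, $\mathcal A_\infty\subseteq\mathcal I$. Fix one such window, late enough for all conclusions of Lemma 3 to hold from its start $t$.

**Step 2: the LP labels are never contradicted afterwards.** For $x\in\mathcal X$, let $x'$ be obtained by resetting all copies of variables in $\mathcal I$ to their LP labels. Put $D(x,u)=\mathcal L(x,u)-\mathcal L(x',u)$. Let $\pi$ be the projection onto the coordinates belonging to $\mathcal I$. Since $s(x)-s(x')=\pi s(x)$,

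$$D(x,u)-D(x,\bar u)=\langle\pi s(x),u-\bar u\rangle. \tag{8}$$

Only subproblems that meet $\mathcal I$ contribute to $D$. Such a subproblem has at most one other variable. Therefore $\mathcal X_j^*$ consists of all its labellings that take the LP labels on $\mathcal I$, and in particular contains $(x')^j$. This has three consequences.

1. $D(x_\tau,\bar u)=0$ for $\tau\ge t$, since $x_\tau^j$ and $(x_\tau')^j$ are both minimisers at $\bar u$.
2. $D(x,u^\circ)\ge0$, with equality only if $x=x'$.
3. $D(x,u_t)\ge0$ for every $x$. Indeed, by Step 1, each contributing labelling $(x')^j$ is returned at some time in the window, when the contribution of subproblem $j$ is non-negative. That contribution depends on $u$ only through $\pi u$, which is constant during the window.

By (8) and the first consequence, every $u\in\mathcal U$ satisfies

$$\sum_{\tau\ge t}\alpha_\tau D(x_\tau,u)=\langle\pi(\bar u-u_t),\ u-\bar u\rangle.$$

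For $u=u_t$, the left side is non-negative and the right side is $-\|\pi(\bar u-u_t)\|^2$. Thus $\pi(\bar u-u_t)=0$. For $u=u^\circ$ the sum is therefore zero, and the second consequence gives $x_\tau=x_\tau'$ for all $\tau\ge t$. $\square$

## E On the Constants for Binary Pairwise MRFs

Fix a forest decomposition of a binary pairwise MRF, with labels $\pm1$. The *moments* of a distribution on $\mathcal X$ are the numbers $y_i^j=\mathbb E x_i^j$ and, for each edge $ik$ of forest $j$, $w_{ik}^j=\mathbb E x_i^jx_k^j$. They determine $\mathbb E f$ and $\mathbb E s$.

Dropping $j$, the probabilities on an edge are $(1+ay_i+by_k+ab\,w_{ik})/4$ for $a,b=\pm1$. They are non-negative exactly when

$$|y_i+y_k|-1\le w_{ik}\le1-|y_i-y_k|. \tag{9}$$

Conversely, any values $y_i^j\in[-1,1]$ and $w_{ik}^j$ satisfying (9) are the moments of a distribution, namely the product over $j$ of the Markov distributions on the forests. Call a distribution *half-integral* if all its node and edge probabilities lie in $\{0,\frac12,1\}$.

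**Lemma 4.** *Every distribution $\lambda$ on $\mathcal X$ has the same moments as a finite mixture of half-integral distributions in which the inconsistent ones have total weight at most $2\sqrt N\,\|\mathbb E_\lambda s\|$.*

*Proof.* Draw one threshold $\theta$ uniformly from $(0,1)$, and replace every node moment $y$ by $\hat y=\operatorname{sign}(y)[|y|>\theta]$. This map is odd and non-decreasing, and $\mathbb E\hat y=y$. Hence $\mathbb E|\hat y_i\pm\hat y_k|=|y_i\pm y_k|$.

Write each $w_{ik}$ as a convex combination of its two bounds in (9). Independently of $\theta$, select one bound with these probabilities, and let $\hat w_{ik}$ be that bound evaluated at $\hat y$. Then $(\hat y,\hat w)$ satisfies (9) and has mean $(y,w)$.

The outcome is half-integral. If $\hat y_i=\hat y_k=0$, then $\hat w_{ik}=\pm1$. Otherwise both bounds equal $\hat y_i\hat y_k$, so one end of the edge is constant and the other is constant or uniform.

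Put $\sigma_i=\max_jy_i^j-\min_jy_i^j$. By monotonicity, the rounded moments of the copies of $i$ differ with probability at most $\sigma_i$. Let $\bar y_i$ be the mean of the $y_i^j$. The block of $\mathbb E_\lambda s$ belonging to $i$ has squared norm

$$\tfrac12\sum_{j\in J_i}(y_i^j-\bar y_i)^2\ge\sigma_i^2/4.$$

By Cauchy–Schwarz and $n\le N$, we get $\sum_i\sigma_i\le2\sqrt N\|\mathbb E_\lambda s\|$. $\square$

Let $B(x)$ count the edges and isolated nodes, over all forests, on which $x$ takes a value that no element of $\mathcal X^*$ takes. Then $0\le B\le N$, and $\mathbb E B$ is an affine function of the moments. Moreover,

$$B(x)=0\iff x\in\mathcal X^*. \tag{10}$$

For the non-trivial direction, take an optimum with support $\mathcal X^*$. The product of forest Markov distributions with the same moments is also optimal, and it gives positive probability to every $x$ with $B(x)=0$.

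**Lemma 5.** *There is $\gamma>0$ such that $\mathcal U_\gamma\ne\emptyset$ and (3) holds with $H=2\sqrt N$ and $K=2N^{3/2}$. If all terms of the $f_j$ are integer-valued, one can take $\gamma=1/(2N)$.*

*Proof.* Half-integral distributions have finitely many possible moments. So there is $\eta>0$ such that each consistent one is either optimal or costs at least $g^*+\eta$. In the integer case their costs lie in $\frac12\mathbb Z$. So does $g^*$, by Lemma 4 applied to an optimum, and we may take $\eta=1/2$. Put $\gamma=\eta/N$.

Fix $u\in\mathcal U$ and $0\le\varepsilon\le\gamma$, and let

$$F(\lambda)=\mathbb E_\lambda\big[g^*+\varepsilon B(x)-\mathcal L(x,u)\big].$$

This is an affine function of the moments, and it is always at most $g^*-g(u)+N\varepsilon$. For a consistent half-integral distribution it is at most zero: it vanishes if the distribution is optimal, and is at most $N\varepsilon-\eta$ otherwise. Lemma 4 therefore gives, for every $\lambda$,

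$$F(\lambda)\le r\,\|\mathbb E_\lambda s\|,\qquad r=2\sqrt N\,\big(g^*-g(u)+N\varepsilon\big).$$

By the minimax theorem, with $v$ ranging over the ball of radius $r$ in $\mathcal U$,

$$\min_v\max_\lambda\big(F(\lambda)-\langle\mathbb E_\lambda s,v\rangle\big)=\max_\lambda\big(F(\lambda)-r\|\mathbb E_\lambda s\|\big)\le0.$$

A minimising $v$ satisfies $\mathcal L(x,u+v)\ge g^*+\varepsilon B(x)$ for all $x$. By (10), $u+v\in\mathcal U_\varepsilon$. This proves both non-emptiness and (3). $\square$

## F Proof of Theorem 6

The constants of Lemma 5 give

$$R=172N^2,\qquad Q=122N^2,\qquad C=2440N^5,\qquad\gamma/Q=1/(244N^3).$$

The steps are regular and satisfy $\alpha_t\le3\alpha_{t+R}$ for all $t$. Since $g^*-g(0)\le\Delta=\alpha_0$, we have $d_0\le H\alpha_0$. So Lemma 1 applies with $t_0=0$.

After $O(N^2\log(2N\Delta))$ iterations the step equals $\gamma/Q$. By Lemma 2(c), at most $C$ mistakes occur from then on. This proves (i).

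For (ii), discard the windows that start before the step becomes constant, and those that contain a mistake. There are $O(N^5+\log\Delta)$ of them. Let $W$ be any other window, and let $\lambda$ be its empirical distribution. It is supported on $\mathcal X^*$, so $\mathcal I\subseteq\mathcal A(W)$. By Lemma 2(a),

$$2\sqrt N\,\|\mathbb E_\lambda s\|\le\frac{2\sqrt N\cdot60NH}{241N^2}=\frac{240}{241}<1.$$

The mixture in Lemma 4 therefore contains a consistent distribution $\nu$ with positive weight. Since $\mathbb E_\lambda B=0$ and $B\ge0$, we have $\mathbb E_\nu B=0$. By (10), $\nu$ is supported on $\mathcal X^*$, and hence it is optimal.

Each variable in $\mathcal A(W)$ is constant under $\lambda$, so it is constant under $\nu$ with the same label. Thus $\mathcal A(W)$ lies in the integral part of an LP optimum, and its labels extend to a MAP assignment by persistency [7]. In the non-degenerate case that integral part is $\mathcal I$, which gives $\mathcal A(W)=\mathcal I$. $\square$
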